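# Latent-Process Mean Field Games with a Monitored Major Agent: Decentralized $e^{-c\sqrt N}$-Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Firoozi, Caines and Jaimungal studied linear-quadratic games in which one major agent and $N$ minor agents observe and influence a common process driven by a hidden Markov chain. Their main theorem gives an $\epsilon$-Nash equilibrium among linear control laws, without a rate. We construct corrected laws with Nash error at most $Ce^{-c\sqrt N}$, which is asymptotically smaller than every power of $1/N$. The laws are computed from what the agents observe in the finite game. Deviations use the same information and may be nonlinear and path dependent.

We assume convex costs, solvable Riccati consistency equations, sub-Gaussian initial states, nondegenerate common noise, and a latent drift with bounded Lipschitz derivative. We also assume that the minor agents can monitor the major agent's actions. An example shows that without monitoring, even the original mean field laws can have an error that does not vanish. No monotonicity, Hurwitz or weak-coupling condition is needed.

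## 2 Introduction

Mean field game (MFG) theory [2, 3] approximates a large game by a limit in which no small agent affects the aggregate. A major agent was added in [4] for linear-quadratic-Gaussian (LQG) systems and in [5] for nonlinear ones; see also [6]. Latent factors were introduced into trading games in [7]. The paper [1] combines a major agent with a latent Markov chain, and its main theorem is our starting point.

The usual bound on the Nash error is $O(N^{-1/2})$, as in [5] and the recent partially observed major-minor model [8]. Huang and Yang [9] obtain $O(N^{-1})$ without a major agent or latent process, against deviations that see every state. Wang, Zhang, Fu and Liang [10] obtain exact decentralized equilibria when each agent observes only its own noise, so that no action affects anyone's information.

When actions do affect signals, agents have a motive to manipulate the beliefs of others [11]. Such games are studied in linear-Gaussian settings in [12, 13]. We know of no error bound beyond a fixed power of $1/N$ for a mean field game with an endogenous signal and a nonlinear filter.

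*Problem description:* We keep the dynamics and costs of [1]. Theorem 6 replaces the error $o(1)$ by $Ce^{-c\sqrt N}$, allows nonlinear deviations, and drops the Hurwitz and monotonicity assumptions of [1]. It uses three hypotheses that are not stated in [1]:

- the initial states are sub-Gaussian;
- the latent drift has a Lipschitz derivative;
- the major agent's actions are monitored.

The last makes explicit a convention of [1] (Remark 1). Deviations that observe other minor agents' states are not covered.

*Motivation:* The laws in [1] filter the unimpacted common process, such as an asset price net of all trading. In a finite population nobody observes that process, since the other agents' trades are private. Each agent must reconstruct it, knows a small part of the reconstruction error, and can bias the reconstruction made by everyone else. A high-accuracy equilibrium must account for these effects and for the reactions to them.

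*Methodology:* We retain the Riccati feedback gains and correct only the offsets. The common offset is computed from the true law of the reconstructed signal. Each minor agent adds a private correction, and the map that updates these corrections is a contraction up to a negligible error. An entropy argument then handles all deviations of finite energy.

Several ingredients are borrowed. The extended states come from [4, 1], and the change-of-measure viewpoint is that of [14]. That noise makes small players nearly undetectable is the theme of [15]. The iteration is in the spirit of small-data arguments for quadratic backward equations [16], and the leave-one-out comparison is the familiar cavity method.

Section 3 sets up the game, Section 4 constructs the laws and proves the theorem, and Section 5 concludes.

## 3 Major-Minor Systems with a Common Process

### 3.1 Dynamics: Finite Population

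Let $\mathfrak N=\{1,\dots,N\}$ and $\mathfrak N_0=\mathfrak N\cup\{0\}$. Minor agent $i$ has a deterministic type $k\in\mathfrak K=\{1,\dots,K\}$, and $\pi^N_k$ is the proportion of type $k$. On $[0,T]$,

$$dx^0_t=(A_0x^0_t+B_0u^0_t+b_0(t))dt+\sigma_0dw^0_t,\tag{1}$$

$$dx^i_t=(A_kx^i_t+B_ku^i_t+b_k(t))dt+\sigma_kdw^i_t,\tag{2}$$

$$\begin{aligned}dy_t&=dy^L_t+(Fu^{(N)}_t+F_0u^0_t+Hx^{(N)}_t+H_0x^0_t)dt,\\ dy^L_t&=f(t,y^L_t,\Gamma_t)dt+\sigma dw_t.\end{aligned}\tag{3}$$

Here $x^{(N)}$ and $u^{(N)}$ are averages over the minor agents, $\Gamma$ is a finite-state Markov chain, and $w,w^i$ are standard Wiener processes. The matrices are constant, the functions $b_j$ are bounded, and $y_0=y^L_0$ is deterministic. The dimensions of $x^0$, $x^i$ and $y$ need not agree.

**Assumption 1.** The initial states, the Wiener processes and $\Gamma$ are mutually independent. For some $c_0>0$ and all $i$, $\mathbb Ex^i_0=0$ and $\mathbb E\exp(c_0|x^i_0|^2)\le2$. Moreover $\pi^N\to\pi$.

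**Assumption 2.** The matrix $\sigma$ is invertible. The function $f$ is measurable, $f(t,0,\gamma)$ is bounded, and $\partial_yf$ is bounded and Lipschitz in $y$, uniformly in $(t,\gamma)$.

**Assumption 3.** The major agent observes $(x^0,y)$ and minor agent $i$ observes $(x^i,x^0,y)$. Every agent recalls its own actions. The minor agents can also monitor the past actions of the major agent.

**Remark 1.** On the equilibrium path $u^0$ will be a known functional of $(x^0,y)$, so monitoring matters only after the major agent deviates. Its effect is that such a deviation leaves the offsets unchanged as stochastic processes. This is how the major agent's problem is posed in [1], where $y^L$ is treated as known to everyone. Monitoring is automatic if $JB_0=I$ and $J\sigma_0=0$ for some matrix $J$, for instance when $x^0$ is a noiseless inventory.

### 3.2 Cost Functionals: Finite Population

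Put $z^0=(y,x^0)$ and $z^i=(x^i,y)$. Let $j=0$ for the major agent and $j=k$ for a minor agent of type $k$. Agent $i$ minimizes $J^N_i=\mathbb E\,\mathcal C_i$, where

$$\mathcal C_i=\tfrac12z_T^{i\top}G_jz^i_T+\tfrac12\int_0^T\big(z^{i\top}_tQ_jz^i_t+2z^{i\top}_tN_ju^i_t+u^{i\top}_tR_ju^i_t\big)dt.\tag{4}$$

**Assumption 4.** The matrices $G_j,Q_j,R_j$ are symmetric, with $G_j\ge0$, $R_j>0$ and $Q_j-N_jR_j^{-1}N_j^\top\ge0$.

In particular $\mathcal C_i\ge0$.

For a path $\phi$, we write $|\phi|$ for its $L^2(0,T)$ norm and $|\phi|_\infty$ for its supremum norm. We write $\langle\phi,\phi'\rangle_R=\int_0^T\phi_t^\top R_j\phi'_t\,dt$, and omit the subscript for the unweighted product. Constants $C,c>0$ depend only on the model and may change from line to line. A variable $Y$ is called sub-Gaussian if $\mathbb Ee^{c|Y|^2}\le C$ with such constants.

## 4 Corrected Major-Minor LQG Mean Field Game Approach

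### 4.1 Mean Field Evolution

Let $\chi^i_t=x^i_0+\sigma_jw^i_t$ be the noise of agent $i$. Every agent runs the same nominal mean field $(\bar x,\bar u)$ and defines the *reconstructed signal* $\eta$ by

$$\begin{aligned}d\bar x^k_t&=(A_k\bar x^k_t+B_k\bar u^k_t+b_k)dt,&&\bar x_0=0,\\ d\eta_t&=dy_t-\Big(\sum_k\pi^N_k(F\bar u^k_t+H\bar x^k_t)+F_0u^0_t+H_0x^0_t\Big)dt,&&\eta_0=y_0.\end{aligned}\tag{5}$$

For $X=(y,x^0,\bar x)$, equations (1) and (5) take the form

$$dX_t=(\mathbf AX_t+\mathbf B\bar u_t+\mathbb B_0u^0_t+\mathbf b)dt+d(\eta_t,\chi^0_t,0),$$

which defines $\mathbf A,\mathbf B,\mathbb B_0,\mathbf b$. The extended state is $X$ for the major agent and $(x^i,X)$ for a minor agent. Let $\mathbb G_j,\mathbb Q_j,\mathbb N_j,\mathbb B_k$ be $G_j,Q_j,N_j,B_k$ padded with zeros to these dimensions. For $j\in\{0\}\cup\mathfrak K$, the matrix consistency equations of [1] are

$$\begin{gathered}-\dot\Pi_j=\Pi_j\mathbb A_j+\mathbb A_j^\top\Pi_j-\mathbb K_j^\top R_j\mathbb K_j+\mathbb Q_j,\qquad\Pi_j(T)=\mathbb G_j,\\ \mathbb K_j=-R_j^{-1}(\mathbb N_j^\top+\mathbb B_j^\top\Pi_j),\qquad(\mathbf CX)^k=\mathbb K_k(\bar x^k,X),\\ \mathbb A_0=\mathbf A+\mathbf B\mathbf C,\qquad\mathbb A_k=\operatorname{diag}(A_k,\ \mathbb A_0+\mathbb B_0\mathbb K_0).\end{gathered}\tag{6}$$

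**Assumption 5.** With $\pi$ in place of $\pi^N$, system (6) has a solution on $[0,T]$.

This assumption is needed to define the laws of [1], and it always holds for small $T$. By continuous dependence, (6) is also solvable with weights $\pi^N$ for large $N$, with uniform $C^1$ bounds. We use that solution.

### 4.2 Common Process and Control $\sigma$-Fields: Finite Population

Let $\Omega$ be the space of paths of $(\chi,\Gamma,\eta)$, where $\chi=(\chi^i)_{i\in\mathfrak N_0}$. We use three filtrations:

- $\mathcal F^0$ is generated by $(\chi^0,\eta)$;
- $\mathcal F^i$ is generated by $(\chi^i,\chi^0,\eta)$;
- $\mathcal G_t$ is generated by the whole paths of $(\chi,\Gamma)$ and by $\eta$ up to time $t$.

The control laws are

$$u^0=\mathbb K_0X+r^0,\qquad u^i=\mathbb K_k(x^i,X)+r^k+v^i,\qquad\bar u^k=\mathbb K_k(\bar x^k,X)+r^k.\tag{7}$$

The common offset $r=(r^0,\dots,r^K)$ is $\mathcal F^0$-progressive, and the private correction $v^i$ is $\mathcal F^i$-progressive. We set $v^0=0$.

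Our final $r$ and $v$ will be *sampled*. This means that they are bounded, and that on each interval of a finite grid they equal a Borel function of the relevant paths up to the left endpoint. The closed loop then has a unique strong solution, obtained interval by interval. In the same way, agent $i$ recovers $(\bar x,\eta,\chi^0,\chi^i)$ from the observations in Assumption 3 using (1), (2) and (5). Thus (7) is implementable.

An *admissible deviation* of agent $i\in\mathfrak N_0$ replaces $v^i$ by any $\mathcal F^i$-progressive functional $v'$ for which the system has a strong solution with $\mathbb E|v'|^2<\infty$. For the major agent, $v'$ is added to $u^0$. The other agents keep their functionals and so react to the altered observations.

Every finite-energy control that is a nonanticipative function of $(\chi^i,\chi^0,\eta)$ has this form. The class includes all Lipschitz feedback laws and all sampled feedback laws in the observed paths.

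Let $L_k$ be the block of $\mathbb K_k$ acting on $x^i$, and let $\xi^i=x^i-\bar x^k$. Then

$$\xi^i_t=\chi^i_t+\int_0^t\big((A_k+B_kL_k)\xi^i_s+B_kv^i_s\big)ds.$$

Define

$$e^i[v]=\tfrac1N\big((FL_k+H)\xi^i+Fv^i\big),\qquad e[v]=\sum_{i\in\mathfrak N}e^i[v].\tag{8}$$

Equations (3) and (5) give $\eta_t=y^L_t+\int_0^te[v]\,ds$. Hence

$$d\eta_t=\beta_t(e[v])dt+\sigma dw_t,\qquad\beta_t(e)=f\Big(t,\eta_t-\int_0^te_s\,ds,\Gamma_t\Big)+e_t.\tag{9}$$

Neither $r$ nor $u^0$ appears in (9).

Put $\theta^v=\sigma^{-1}(\beta(e[v])-\beta(e[0]))$. Pathwise,

$$\begin{gathered}|e^i[v]|\le\frac CN(|\chi^i|_\infty+|v^i|),\\ |\theta^v-\theta^{\tilde v}|\le C|e[v]-e[\tilde v]|\le\frac CN\sum_i|v^i-\tilde v^i|.\end{gathered}\tag{10}$$

Let $\mathbb P$ be the law on $\Omega$ for $v=0$, and give all filtrations their usual $\mathbb P$-augmentation. Under $\mathbb P$, the process $W=\sigma^{-1}(\eta-y_0-\int_0^\cdot\beta(e[0])dt)$ is a Wiener process. It generates $\mathcal G$ together with $\mathcal G_0$. If the norms $|v^i|$ are bounded, define

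$$dP^v=D^vd\mathbb P,\qquad D^v=\exp\Big(\int_0^T\theta^v\cdot dW-\tfrac12|\theta^v|^2\Big),\qquad w^v=W-\int_0^\cdot\theta^vdt.$$

Under $P^v$, the process $w^v$ is a $\mathcal G$-Wiener process with the martingale representation property.

We use the following form of Girsanov's theorem [17, Ch. 7]. Suppose $P'=\mathbb P$ on $\mathcal G_0$, the process $W-\int\theta'dt$ is $(P',\mathcal G)$-Wiener, and $E'|\theta'|^2<\infty$. Then $P'\ll\mathbb P$, and the relative entropy is

$$\mathrm{KL}(P'|P^v)=\tfrac12E'|\theta'-\theta^v|^2.\tag{11}$$

Also, $P'=P^v$ on $\mathcal G_\tau$ if $\theta'=\theta^v$ before the stopping time $\tau$. In particular, for sampled $v$ the closed loop has law $P^v$.

### 4.3 Regulation Problems and the Common Offset

**Lemma 1.** Let the other agents follow (7). Then $\mathcal C_i$ is a quadratic polynomial in $(\chi^i,\chi^0,\eta,r,v^i)$. Its coefficients are uniformly bounded for the supremum norm on the first three arguments and the $L^2$ norm on the last two. With the first four arguments fixed,

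$$\mathcal C_i(v^i+\delta)-\mathcal C_i(v^i)=\langle v^i-g^j[r]-\zeta^i,\delta\rangle_R+\tfrac12\langle\delta,\delta\rangle_R.\tag{12}$$

Here $\zeta^i_t$ is a Wiener integral over $[t,T]$ of a bounded deterministic kernel against $(w^0,w^i)$, and

$$g^j_t[r]=\psi^j_t(\eta)+\int_t^T\Xi^j(t,s)r_s\,ds-r^j_t.\tag{13}$$

The kernel $\Xi^j$ is bounded and deterministic. The map $\psi^j$ is affine, with $|\psi^j(\eta)|_\infty\le C(1+|\eta|_\infty)$.

*Proof.* The extended state $\mathbf X$ of agent $i$ solves $d\mathbf X=(\mathbb A_j\mathbf X+\mathbb B_ju^i)dt+dm$. With $\bar r=(r^k)_{k\in\mathfrak K}$, the forcing for the major agent is

$$dm^0=(\mathbf B\bar r+\mathbf b)dt+d(\eta,\chi^0,0).$$

For a minor agent it is $dm=(b_kdt+d\chi^i,\ dm^0+\mathbb B_0r^0dt)$. This proves the first assertion.

Solve, path by path,

$$-ds_t=(\mathbb A_j+\mathbb B_j\mathbb K_j)^\top s_t\,dt+\Pi_j\,dm_t,\qquad s_T=0.$$

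Integration by parts defines $s$ for every continuous $m$, with $|s|_\infty\le C|m|_\infty$. For smooth $m$, differentiating $\frac12\mathbf X^\top\Pi_j\mathbf X+s^\top\mathbf X$ and using (6) shows that

$$\mathcal C_i-\tfrac12\langle\phi,\phi\rangle_R,\qquad\phi=u^i-\mathbb K_j\mathbf X+R_j^{-1}\mathbb B_j^\top s,$$

does not depend on $u^i$. Uniform approximation extends this to continuous $m$.

Finally, $\phi=v^i+r^j+R_j^{-1}\mathbb B_j^\top s$. Separating the part of $s$ driven by $\chi$ gives $\phi=v^i-g^j[r]-\zeta^i$, with $g^j$ as in (13). ∎

Let $\rho=\rho(\eta)$ solve the linear Volterra system $g[\rho]=0$. Then $|\rho|_\infty\le C(1+|\eta|_\infty)$. For any law $Q$ under which $|\eta|_\infty$ is integrable, the tower property gives

$$r_t=E^Q[\rho_t|\mathcal F^0_t]\ \text{ for all }t\quad\Longrightarrow\quad E^Q\big[g_t[r]\,\big|\,\mathcal F^0_t\big]=0.\tag{14}$$

Let $P^\infty$ be the law obtained by setting $e=0$ in (9), and put $r^\infty_t=E^\infty[\rho_t|\mathcal F^0_t]$. Under $P^\infty$, the signal $\eta=y^L$ is independent of $\chi$. Projecting the equations for $s$ onto $\mathcal F^0$ gives the offset equations of [1]. Thus (7) with $r=r^\infty$ and $v=0$ is the law of [1], with weights $\pi^N$ and with the Wonham filter run on $\eta$.

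### 4.4 Change of Measure Estimates

**Lemma 2.** Let $Q'\ll Q$ be laws on $\Omega$, with expectations $E'$ and $E$. Let $Y$ be sub-Gaussian under $Q$. For every sub-$\sigma$-field $\mathcal H$ and every $\lambda\ge1$,

(a) $E'|Y|^2\le C\big(\mathrm{KL}(Q'|Q)+\|Y\|_{L^2(Q)}\big)$;

(b) $E'\big|E'[Y|\mathcal H]-E[Y|\mathcal H]\big|^2\le C\big(\lambda\,\mathrm{KL}(Q'|Q)+e^{-c\lambda}\big)$.

*Proof.* Apply the entropy inequality $E'\phi\le\mathrm{KL}(Q'|Q)+\log Ee^\phi$ to $\phi=c|Y|^2$, with $c$ small. By Cauchy–Schwarz, $Ee^\phi-1\le E[\phi e^\phi]\le C\|Y\|_{L^2(Q)}$. This proves (a).

For (b), write $Y=Y_1+Y_2$ with $Y_1=Y1_{\{|Y|^2\le\lambda\}}$. Pinsker's inequality for the conditional laws, together with the chain rule for entropy, bounds the contribution of $Y_1$ by $2\lambda\,\mathrm{KL}(Q'|Q)$. Both $Y_2$ and $E[Y_2|\mathcal H]$ are sub-Gaussian under $Q$, with $L^2(Q)$ norms at most $Ce^{-c\lambda}$. Apply (a) to them. ∎

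Let $\kappa\in(0,1]$ be a small constant, fixed at the end of the proof, and set

$$p=\sqrt{\kappa N},\qquad a=p^{-1/2},\qquad\text{so that}\quad p^{3/2}/N=\kappa a.\tag{15}$$

Until $\kappa$ is fixed, $C$ and $c$ do not depend on it, and $N$ is large depending on $\kappa$. The symbol $\mathfrak n$ denotes any quantity bounded by $Ce^{-cp}$. Such quantities absorb fixed powers of $N$.

Write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, and define

$$\begin{gathered}\mathcal V=\{(v^i)_{i\in\mathfrak N}:\ v^i\text{ is }\mathcal F^i\text{-progressive and }|v^i|\le a\text{ a.s.}\},\\ d(v,\tilde v)=\max_i\big\||v^i-\tilde v^i|\big\|_2.\end{gathered}$$

Consider a family $Y=(Y^v)_{v\in\mathcal V}$ of random vectors or paths. Let $M$ lie between two fixed powers of $N$. We say that $Y$ has *size $M$* if, for each integer $l\ge1$,

$$\sup_v\|Y^v\|_{lp}\le C_lM\quad\text{for all large }N.$$

We write $Y\in[M]$ if, in addition,

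$$\|Y^v-Y^{\tilde v}\|_2\le CM\,d(v,\tilde v)+\mathfrak n.$$

All such bounds below are uniform in the agent's index. If $Y_t\in[M]$ uniformly in $t$, then $Y\in[M]$ as an $L^2(0,T)$ path, by Minkowski's inequality.

Sizes multiply, by Hölder's inequality. If $Y$ has size $M$ and $U$ has size at most a power of $N$, then

$$\mathbb P(|Y|>CM)\le e^{-p},\qquad\big\||Y||U|\big\|_2\le CM\|U\|_2+\mathfrak n.\tag{16}$$

The first bound is Markov's inequality. For the second, split on $\{|Y|>CM\}$ and use Hölder's inequality on that event.

On $\mathcal V$ we have $|\theta^v|\le Ca$, so $\|(D^v)^{\pm1}\|_q\le e^{Cqa^2}$. Hence $D^{\pm1}$ have size 1. It follows that sizes and (16) may be used under any $P^{\tilde v}$. By (16), the $L^2$ norms under these laws of variables of polynomial size are comparable, up to a constant factor and an additive $\mathfrak n$.

**Lemma 3.**

(a) A bounded bilinear map sends $[M]\times[M']$ into $[MM']$.

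(b) If $Y\in[M]$ is $\mathcal G$-progressive, then $\int_0^TY\cdot dW\in[\sqrt pM]$.

(c) If $Y\in[M]$ is scalar and $e^{|Y|}$ has size 1, then $e^Y-1\in[M]$. Moreover $D\in[1]$.

(d) Let the laws $Q^v$ have $\mathbb P$-densities in $[1]$ whose reciprocals have size 1. Let $Y\in[M]$ be a process and $(\mathcal H_t)$ a filtration. Suppose $\hat Y^v_t=E^{Q^v}[Y^v_t|\mathcal H_t]$ has size $M$ as a path. Then $\hat Y\in[M]$, and

$$\Big(E^{Q^{\tilde v}}\int_0^T\big|\hat Y^v_t-E^{Q^{\tilde v}}[Y^v_t|\mathcal H_t]\big|^2dt\Big)^{1/2}\le CM\,d(v,\tilde v)+\mathfrak n.\tag{17}$$

For a random vector and a single $\sigma$-field, the size hypothesis on $\hat Y$ is automatic.

(e) Let $Y\in[M]$ be scalar, and write $Y^v=E^v[Y^v|\mathcal G_0]+\int_0^TZ^v\cdot dw^v$. Then both $Z$ and $(E^v[Z^v_t|\mathcal F^i_t])_t$ belong to $[\sqrt pM]$.

*Proof.* Part (a) follows from (16).

For (b), use the Itô isometry for differences. For sizes, use the inequality $\|\int Y\cdot dW\|_q\le C\sqrt q\,\||Y|\|_q$, valid for $q\ge2$ [19].

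For (c), use $|e^Y-1|\le|Y|e^{|Y|}$ and $|e^Y-e^{Y'}|\le(e^{|Y|}+e^{|Y'|})|Y-Y'|$, together with (16). The variable $\log D^v$ has size 1 because $\sqrt p\,a=1$. Its differences have norm at most $Cd(v,\tilde v)$, by (10) and the isometry. Thus $D\in[1]$.

For (d), let $\tilde E$ be expectation under $Q^{\tilde v}$. Put $U=dQ^v/dQ^{\tilde v}$ and $U_t=\tilde E[U|\mathcal H_t]$. By (16) and Doob's inequality, $U-1$ and $\sup_t|U_t-1|$ have size 1 and $L^2$ norm at most $Cd(v,\tilde v)+\mathfrak n$. Bayes' formula gives

$$\hat Y^v_t-\tilde E[Y^v_t|\mathcal H_t]=\tilde E[(U-1)Y^v_t|\mathcal H_t]+(1-U_t)\hat Y^v_t.$$

Jensen's inequality and (16) now give (17). The remaining part of $\hat Y^v_t-\hat Y^{\tilde v}_t$ is $\tilde E[Y^v_t-Y^{\tilde v}_t|\mathcal H_t]$, which obeys the same bound because $Y\in[M]$. The last sentence of (d) follows from Jensen's inequality under $Q^v$.

For (e), we use Garsia's lemma [18, Ch. VI]. It states that if $V$ is continuous, increasing and $\mathcal H$-adapted, with $V_0=0$ and $E[V_T-V_t|\mathcal H_t]\le E[S|\mathcal H_t]$, then $\|V_T\|_{L^q}\le q\|S\|_{L^q}$ for $q\ge1$. Apply it under $P^v$ with

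$$V_t=\int_0^tE^v\big[|Z^v_s|^2\,\big|\,\mathcal H_s\big]ds,\qquad S=(Y^v)^2,$$

first for $\mathcal H=\mathcal G$ and then for $\mathcal H=\mathcal F^i$. This gives both size bounds.

Next, up to a $\mathcal G_0$-measurable variable,

$$Y^{\tilde v}-Y^v+\langle Z^{\tilde v},\theta^{\tilde v}-\theta^v\rangle=\int_0^T(Z^{\tilde v}-Z^v)\cdot dw^v.$$

The isometry, (10) and (16) give $Z\in[\sqrt pM]$. Part (d) then handles its projection. ∎

### 4.5 Minor Agent's Regulation Problem: Finite Population

Under $\mathbb P$ we have $|\eta|_\infty\le C(1+|W|_\infty+N^{-1}\sum_i|\chi^i|_\infty)$. So $|\eta|_\infty$ is sub-Gaussian under $\mathbb P$, and by Cauchy–Schwarz under every $P^v$ with $v\in\mathcal V$. Define

$$\hat r^v_t=E^v[\rho_t|\mathcal F^0_t],\qquad g^{j,v}=g^j[\hat r^v].$$

Uniformly in $t$, the variables $\hat r^v_t$ and $g^{j,v}_t$ are sub-Gaussian under $P^v$. They belong to $[\sqrt p]$ by Lemma 3(d).

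To obtain sampled laws, divide $[0,T]$ into $n$ equal intervals. Let $\mathcal S_n\phi$ vanish on the first interval. On each later interval, let it be the average of $\phi$ over the preceding one, projected onto the ball of radius $n$. Then $|\mathcal S_n\phi|\le|\phi|$ and $|\mathcal S_n\phi-\phi|\to0$. If $\phi$ is progressive, $\mathcal S_n\phi$ has a sampled version.

By dominated convergence, for each $v$ we can fix $n$ such that

$$r^v=\mathcal S_n\hat r^v\quad\text{satisfies}\quad\|r^v-\hat r^v\|_2\le e^{-p}.\tag{18}$$

Thus $(r^v)\in[\sqrt p]$.

Fix a minor agent $i$ of type $k$, and let $\mathcal C^v=\mathcal C_i(\chi^i,\chi^0,\eta,r^v,v^i)$. Lemmas 1 and 3(a) give $\mathcal C\in[p]$. Let $Z^v$ be its martingale integrand as in Lemma 3(e), so that $Z\in[p^{3/2}]$.

Changing $v^i$ by $\delta$ changes $e[v]$ by $N^{-1}\mathcal L\delta$. Here $\mathcal L$ is $F$ plus a Volterra operator with bounded deterministic kernel. If $\tilde v$ is the changed profile, Assumption 2 gives

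$$\big|\theta^{\tilde v}-\theta^v-N^{-1}\mathcal K^v\delta\big|\le CN^{-2}|\delta|^2,\tag{19}$$

where

$$\begin{aligned}(\mathcal K^v\delta)_t&=\sigma^{-1}\Big[(\mathcal L\delta)_t-\partial_yf\Big(t,\eta_t-\int_0^te[v]\,ds,\Gamma_t\Big)\int_0^t(\mathcal L\delta)_s\,ds\Big]\\&=\sigma^{-1}F\delta_t+\int_0^t\ell^v(t,s)\delta_s\,ds.\end{aligned}$$

The kernel $\ell^v$ is bounded, and $|\ell^v(t,s)-\ell^{\tilde v}(t,s)|\le C|e[v]-e[\tilde v]|$ for all $v,\tilde v\in\mathcal V$.

With $*$ denoting the pathwise adjoint in $L^2(0,T)$, define

$$\begin{gathered}\Theta^v=N^{-1}R_k^{-1}(\mathcal K^v)^*Z^v,\qquad\mu^v_t=E^v[\Theta^v_t|\mathcal F^i_t],\\ h^v_t=E^v[g^{k,v}_t|\mathcal F^i_t],\qquad\mathcal T^iv=h^v-\mu^v.\end{gathered}\tag{20}$$

The term $h^v$ is the agent's private improvement on the public forecast. The term $\mu^v$ prices its influence on the signal, including the reactions of all other agents.

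**Lemma 4.** The families $\Theta$, $\mu$, $h$ and $\mathcal T^i$ belong to $[\kappa a]$.

*Proof.* We have

$$((\mathcal K^v)^*Z^v)_t=(\sigma^{-1}F)^\top Z^v_t+\int_t^T\ell^v(s,t)^\top Z^v_s\,ds.$$

The first term and its projection lie in $[p^{3/2}]$ by Lemma 3(e). The second term and its projection lie in $[p^{3/2}]$ uniformly in $t$, by Lemma 3(a) and (d). By (15), $\Theta,\mu\in[\kappa a]$.

To treat $h$, we remove agent $i$ from the signal. Put

$$\vartheta^v=\sigma^{-1}\big(\beta(e[v]-e^i[v])-\beta(e[v])\big),\qquad\Lambda^v=\exp\Big(\int_0^T\vartheta^v\cdot dw^v-\tfrac12|\vartheta^v|^2\Big).$$

We have $e^i\in[\sqrt p/N]$. By the mean value formula, $\sigma\vartheta_t$ equals $-e^i_t$ plus an average of $\partial_yf$ applied to $\int_0^te^i\,ds$. That average lies in $[1]$, so $\vartheta\in[\sqrt p/N]$. Since $dw^v=dW-\theta^vdt$ and $\theta\in[1]$, Lemma 3(a) and (b) give $\log\Lambda\in[p/N]$.

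By (10), for $q\ge1$,

$$E^v[(\Lambda^v)^{\pm q}|\mathcal G_0]\le\exp\big(Cq^2(1+|\chi^i|^2_\infty)/N^2\big).$$

Since $p/N\to0$, the families $\Lambda^{\pm1}$ have size 1. Lemma 3(c) gives $\Lambda-1\in[p/N]$. The probability laws $d\bar P^v=\Lambda^vdP^v$ therefore satisfy the hypothesis of Lemma 3(d).

Under $\bar P^v$, the drift of $\eta$ is $\beta(\sum_{i'\ne i}e^{i'}[v])$, which does not involve $\chi^i$. Uniqueness in law, given $\mathcal G_0$, follows from Girsanov's theorem. Hence $\chi^i$ is independent of $(\chi^0,\eta)$ under $\bar P^v$. As $g_t=g^{k,v}_t$ is a function of $(\chi^0,\eta)$,

$$\bar g_t:=\bar E^v[g_t|\mathcal F^0_t]=\bar E^v[g_t|\mathcal F^i_t].\tag{21}$$

Lemma 3(d) gives $\bar g_t\in[\sqrt p]$. Put $Y_t=(1-\Lambda^v)(g_t-\bar g_t)$, so that $Y_t\in[p^{3/2}/N]$ uniformly in $t$.

For both $\mathcal H=\mathcal F^0_t$ and $\mathcal H=\mathcal F^i_t$, Bayes' formula and (21) give $E^v[Y_t|\mathcal H]=E^v[g_t|\mathcal H]-\bar g_t$. Subtracting these two identities and using (14),

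$$h^v_t=E^v[Y_t|\mathcal F^i_t]-E^v[Y_t|\mathcal F^0_t].$$

Lemma 3(d) now gives $h\in[\kappa a]$. ∎

**Lemma 5.** If $\kappa$ is small enough, then for all large $N$ there is a sampled $v\in\mathcal V$ with $|v^i|\le a/2$ for every $i$ and $d(v,\mathcal Tv)\le\mathfrak n$.

*Proof.* Start from $v_{(0)}=0$. Given $v_{(n)}$, set each $\mathcal T^iv_{(n)}$ to zero from the time its accumulated squared norm reaches $a^2/4$. When $C\kappa\le1/2$, Lemma 4 and (16) show that this changes it by $\mathfrak n$ in $L^2$.

Then sample on a grid fine enough to add an error of at most $e^{-p}$. This defines a sampled $v_{(n+1)}$ with $|v^i_{(n+1)}|\le a/2$ and $d(v_{(n+1)},\mathcal Tv_{(n)})\le\mathfrak n$.

Let $d_n=d(v_{(n)},\mathcal Tv_{(n)})$. Lemma 4 gives $d_0\le C$ and

$$d_{n+1}\le C\kappa a\,d(v_{(n)},v_{(n+1)})+\mathfrak n\le\tfrac12d_n+\mathfrak n,$$

uniformly in $n$. Take $n=\lceil p\rceil$. ∎

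### 4.6 $\epsilon$-Nash Equilibria

**Theorem 6.** Under Assumptions 1–5 there are $C,c>0$ and $N_*$ with the following property. For each $N\ge N_*$ there are sampled offsets $(r,v)$ such that the laws $u^*$ given by (7) satisfy:

(i) They are close to the mean field laws: for $i\in\mathfrak N$,

$$\mathbb E|v^i|^2\le\frac{C\log N}{N^2},\qquad\mathbb E|r-r^\infty|^2\le\frac{C\log N}N,\qquad\mathbb E|\eta-y^L|_\infty^2\le\frac CN.$$

(ii) They are second order stable: for $i\in\mathfrak N_0$,

$$\mathbb E\big[|x^i|^2_\infty+|x^{(N)}|^2_\infty+|\bar x|^2_\infty+|y|^2_\infty\big]\le C.$$

(iii) They form a $Ce^{-c\sqrt N}$-Nash equilibrium. More precisely, let $i\in\mathfrak N_0$, and let $u^i$ be the control produced by any admissible deviation $v'$. Then

$$J^N_i(u^i,u^{-i,*})-J^N_i(u^{i,*},u^{-i,*})\ge c\,E'|v'-v^i|^2-Ce^{-c\sqrt N},$$

where $E'$ is expectation under the deviation.

*Proof.* Take $v$ from Lemma 5 and $r=r^v$. Write $P=P^v$ and $E=E^v$, and drop the superscript $v$ from $\hat r,\mathcal C,Z,\Theta,\mu,h$.

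**Part (i).** By the isometry, $E|\mu|^2\le CN^{-2}E|Z|^2\le CN^{-2}E\mathcal C^2\le CN^{-2}$.

Next, $\mathrm{KL}(P|\bar P^v)=\frac12E|\vartheta^v|^2\le CN^{-2}$. The variable $g^{k,v}_t$ is sub-Gaussian under $\bar P^v$, by Cauchy–Schwarz. Apply Lemma 2(b) with $\lambda=C\log N$ to both $\sigma$-fields in (21). With (14), this gives $E|h|^2\le CN^{-2}\log N$. The bound on $v^i$ follows from Lemma 5.

The terms $e^i[0]$ are independent and centered, so $E|e[0]|^2\le C/N$. By (10), $E|e[v]|^2\le C/N$ as well. This proves the bound on $\eta-y^L$.

It also gives $\mathrm{KL}(P|P^\infty)\le C/N$, by Girsanov's theorem with reference law $P^\infty$. Apply Lemma 2(b) to $\rho_t$, again with $\lambda=C\log N$. Together with (18), this gives the bound on $r-r^\infty$.

**Part (ii).** The process $(x^i,X)$ solves a linear equation with bounded coefficients driven by $(\chi^i,\chi^0,\eta,r,v^i)$. These inputs have uniformly bounded second moments in the norms of Lemma 1. Gronwall's inequality bounds $x^i$ and $X$, and Jensen's inequality bounds $x^{(N)}$.

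**Part (iii).** Put $\delta=v'-v^i$ and $\Delta=E'|\delta|^2$. Let $P'$ be the law under the deviation, and let $J'-J$ be the difference of costs. In (12) we have $E'\langle\zeta^i,\delta\rangle_R=0$, because future Wiener increments are independent of $\delta_t$.

*The major agent.* By (9), $P'=P$. By (14), $E\langle g^0[\hat r],\delta\rangle_R=0$. Hence (12), (13) and (18) give

$$J'-J\ge\tfrac12E\langle\delta,\delta\rangle_R-\mathfrak n\sqrt\Delta\ge c\Delta-\mathfrak n.$$

*A minor agent.* Now (12) gives

$$J'-J=(E'-E)\mathcal C+E'\langle v^i-g^k[r],\delta\rangle_R+\tfrac12E'\langle\delta,\delta\rangle_R.\tag{22}$$

Below, $\approx$ and $\gtrsim$ denote equality and inequality up to an error of at most $C\kappa\Delta+\mathfrak n(1+\sqrt\Delta)$. We show that the sum of the first two terms of (22) is $\gtrsim0$.

*Step 1: stopping the deviation.* Define

$$\tau=T\wedge\inf\Big\{t:\int_0^t|v'_s|^2ds\ge a^2\Big\},\qquad A=\{\tau<T\},$$

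and put $v''=v'1_{[0,\tau]}$ and $\delta''=v''-v^i$. Let $\tilde v\in\mathcal V$ be $v$ with its $i$th component replaced by $v''$, and let $P''=P^{\tilde v}$.

The laws $P'$ and $P''$ agree on $\mathcal G_\tau$. So they give $A$ the same mass, and they coincide on $A^c$, where $\delta''=\delta$. On $A$ we have $|\delta|\ge a/2$ and $|\delta''|\le3a/2$. Therefore

$$P'(A)=P''(A)\le4\Delta/a^2,\qquad E''|\delta''|^2\le10\Delta,\qquad|v'-v''|\le4|\delta|.\tag{23}$$

By (10) and (11),

$$\mathrm{KL}(P'|P)+\mathrm{KL}(P''|P)+\mathrm{KL}(P'|P'')\le C\Delta/N^2.\tag{24}$$

*Step 2: the forecast.* Lemma 2(a), (18) and (24) give $E'|r-\hat r|^2\le C\Delta/N^2+\mathfrak n$. Lemma 2(b) with $\lambda=p$ gives

$$E'\big|E'[g^{k,v}_t|\mathcal F^i_t]-h_t\big|^2\le Cp\Delta/N^2+\mathfrak n.$$

Put $\nu=v^i-h$. Since $\delta$ is $\mathcal F^i$-progressive and $\sqrt p/N\le\kappa$, Cauchy–Schwarz yields

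$$E'\langle v^i-g^k[r],\delta\rangle_R\approx E'\langle\nu,\delta\rangle_R.$$

Under $P$, the variable $|\nu|$ is sub-Gaussian. Moreover $\nu=(v^i-\mathcal T^iv)-\mu$, so Lemmas 4 and 5 give $P(|\nu|>C\kappa a)\le\mathfrak n$. Apply Lemma 2(a) to $|\nu|1_{\{|\nu|>C\kappa a\}}$, and use (23) and (24). We obtain

$$E'[1_A|\nu|^2]+E''[1_A|\nu|^2]\le C\kappa^2a^2P'(A)+C\Delta/N^2+\mathfrak n\le C\kappa^2\Delta+\mathfrak n.$$

The expectations $E'\langle\nu,\delta\rangle_R$ and $E''\langle\nu,\delta''\rangle_R$ differ only through $A$. Cauchy–Schwarz now gives

$$E'\langle v^i-g^k[r],\delta\rangle_R\approx E''\langle\nu,\delta''\rangle_R.\tag{25}$$

*Step 3: influence on the signal after $\tau$.* Apply Pinsker's inequality to the laws conditioned on $A$. It bounds the total variation norm by

$$\|P'-P''\|_{\mathrm{var}}\le\big(2P'(A)\,\mathrm{KL}(P'|P'')\big)^{1/2}\le\frac{C\Delta}{aN}.$$

Since $\mathcal C$ is nonnegative and has size $p$,

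$$\begin{aligned}(E'-E'')\mathcal C&\ge(E'-E'')(\mathcal C\wedge Cp)-E''(\mathcal C-Cp)^+\\&\ge-\frac{Cp^{3/2}}N\Delta-\mathfrak n\ \gtrsim\ 0.\end{aligned}\tag{26}$$

*Step 4: influence of the stopped deviation.* The laws $P''$ and $P$ agree on $\mathcal G_0$, and $dw^v=dw^{\tilde v}+(\theta^{\tilde v}-\theta^v)dt$. As $E''|Z|^2<\infty$, the martingale representation of $\mathcal C$ gives

$$(E''-E)\mathcal C=E''\langle Z,\theta^{\tilde v}-\theta^v\rangle.$$

By (19) and (20), this differs from $E''\langle\Theta,\delta''\rangle_R$ by at most

$$CN^{-2}E''\big[|Z||\delta''|^2\big]\le Cp^{3/2}N^{-2}\Delta+\mathfrak n.$$

Here we used (16), (23) and $|\delta''|\le3a/2$.

In $E''\langle\Theta,\delta''\rangle_R$ we may replace $\Theta_t$ by $E''[\Theta_t|\mathcal F^i_t]$. By (17), this projection is within $C\kappa a\,d(v,\tilde v)+\mathfrak n$ of $\mu$ in $L^2(P''\otimes dt)$. Also $d(v,\tilde v)\le C\sqrt\Delta+\mathfrak n$, by (23) and the comparison of $L^2$ norms. Thus

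$$(E''-E)\mathcal C\approx E''\langle\mu,\delta''\rangle_R.\tag{27}$$

*Step 5: conclusion.* Add (25), (26) and (27). The sum of the first two terms in (22) is

$$\gtrsim E''\langle\nu+\mu,\delta''\rangle_R=E''\langle v^i-\mathcal T^iv,\delta''\rangle_R\approx0,$$

by Lemma 5. If $\lambda_0>0$ is a lower bound for the eigenvalues of all the $R_j$, then

$$J'-J\ge(\lambda_0/2-C\kappa)\Delta-\mathfrak n(1+\sqrt\Delta).$$

Fix $\kappa$ so small that Lemma 5 applies and $C\kappa\le\lambda_0/4$. Young's inequality gives $J'-J\ge\lambda_0\Delta/8-\mathfrak n$. Since $p=\sqrt{\kappa N}$, this proves (iii). ∎

**Remark 2 (the corrections are needed).** Take $dy=u^{(N)}dt+dw$ with $y_0=0$, and minor costs $\frac12\mathbb E[y_T^2+\int_0^T|u^i_t|^2dt]$. The mean field laws are $u^i=0$, with cost $T/2$. A single agent using

$$u^i_t=-\frac{y_t}{N+(T-t)/N}$$

pays $\frac{N^2}2\log(1+T/N^2)$, by the scalar Riccati equation. Its gain is asymptotic to $T^2/(4N^2)$. So the uncorrected laws do not satisfy (iii) in general.

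**Remark 3 (the role of monitoring).** Let $K=1$ and $x^0\equiv0$. Let $\Gamma=\pm1$ be constant in time, with equal probabilities. Writing $y=(y^1,y^2)$ and $w=(w^{(1)},w^{(2)})$, take

$$dx^i=u^idt,\qquad dy^1=(\Gamma+u^0)dt+dw^{(1)},\qquad dy^2=u^{(N)}dt+dw^{(2)},$$

with $x^i_0=y^1_0=0$. The running costs are $\frac12|u|^2$. The terminal costs are $\frac12(x^i_T-y^1_T)^2$ for minor agents and $\frac12(y^2_T)^2$ for the major agent. Take $T$ small.

Under the mean field laws $e=0$, so the system does not depend on $N$. The posterior mean of $\Gamma$ is $\tanh\eta^1_t$. The equation for $s$ gives $r^{\infty,1}_t=\alpha(t)\tanh\eta^1_t$, where $\alpha(t)\sim T-t$ as $t\uparrow T$.

Suppose the minor agents cannot monitor $u^0$, and subtract its prescribed value in (5). Let the major agent add $\varepsilon1_{[t_0,T]}$ to that value. The reconstructed signal becomes $\eta^1_t=y^{L,1}_t+\varepsilon(t-t_0)^+$.

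By (12) and (14), the change in the major agent's own offset has no first-order effect on its cost. The change in the minor agents' offset gives

$$\frac{dJ_0}{d\varepsilon}\Big|_{\varepsilon=0}=\int_{t_0}^T\alpha(t)(t-t_0)\,\mathbb E\big[\mathbf B^\top q_t\,\operatorname{sech}^2y^{L,1}_t\big]dt,$$

where $q_t$ is the gradient in $X_t$ of the remaining realized cost, with offsets fixed.

The expectation is continuous in $t$, and at $T$ it equals $\mathbb E[y^2_T\operatorname{sech}^2y^{L,1}_T]$. This is affine in $y^2_0$, with nonzero slope for small $T$. Choose $y^2_0$ to make it nonzero, and then choose $t_0$ close to $T$. The derivative is then nonzero. Hence an unmonitored major agent gains a positive amount, independent of $N$, against the mean field laws.

## 5 Conclusions

Under Assumptions 1–5, correcting the offsets in the latent-process game of [1] yields an implementable decentralized equilibrium with error $Ce^{-c\sqrt N}$. The bound holds against nonlinear deviations of finite energy, including those by which a minor agent manipulates the filters of the others. The corrections depend on $N$ and come from $O(\sqrt N)$ iterations rather than a closed formula.

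We have not shown that the exponent $\sqrt N$ is optimal or that an exact equilibrium exists. The case of an unmonitored major agent also remains open. By Remark 3, the mean field laws of [1] are not in general an approximate equilibrium there.
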